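\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\tT}{\mathrm T}

\begin{document}
\title{A Short Convergence Proof for\\ Iterative Multiplicative Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\small
The multiplicative filter of Bergmann, Fitschen, Persch and
Steidl~\cite{BFPS} labels data by repeated geometric averaging of
probability vectors. Their main theorem states that the untruncated iterates
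always converge, and that the limit is a unit vector exactly under a spectral
condition called (PI). We give a short proof of the whole theorem. The labels
at a pixel are ordered lexicographically, and the iterates are divided by the
entry of a largest label. All resulting quotients have finite limits, from
which both assertions and a formula for the limit can be read off. A separate
sign argument proves the convergence without eigenvectors and for a larger
class of weights.
\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%-------------------------------------------------------------------------
In data labeling, each of $n$ items, typically the pixels of an image, has to
receive one of $K$ labels. The choice should fit both the observation at the
pixel and the labels of its neighbors. A classical strategy, known as
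relaxation labeling~\cite{HZ83,RHZ76}, attaches a probability vector to every
pixel and updates it repeatedly from the neighboring vectors. One hopes that
each of these vectors tends to a unit vector and thereby selects a label.

{\AA}str\"om, Petra, Schmitzer and Schn\"orr~\cite{APSS} introduced a flow of
this kind which is based on geometric averaging. From its numerical scheme,
Bergmann, Fitschen, Persch and Steidl~\cite{BFPS} derived a multiplicative
filter. For the filter without truncation of small entries they proved
convergence and characterized the unit vector limits
\cite[Theorem~2.4]{BFPS}. Later, Zern, Zeilmann and Schn\"orr~\cite{ZZS}
analyzed the flow itself, its linearization and another discretization. These
are different dynamical systems, and we know of no second proof of the theorem
in~\cite{BFPS}.

The original proof has four stages. First, a closed form of the iterates is
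obtained from an auxiliary unnormalized sequence. Next, every entry is written
as the reciprocal of a sum of quotients, with a different denominator for each
label. Then the limit in $[0,\infty]$ of the quotient is found for every
ordered pair of labels. Finally, the condition (PI) is reached by a further
distinction of cases, label by label.

Our proof replaces this by \emph{one choice of denominator}, made before any
limit is taken. The coefficients in (PI) are differences of vectors attached
to single labels, and we divide by the entry of a label whose vector is
lexicographically largest. The normalization cancels, so the auxiliary
sequence is not needed. No quotient tends to infinity, so the whole vector
converges at once. The support of the limit is the set of largest labels, and
(PI) says that this set has one element, so the final distinction of cases
disappears.

The tools are not new. Like~\cite{BFPS}, we take logarithms, expand in
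eigenvectors and look at the leading term of a sum of powers; the last two
steps are built into the formulation of (PI). Uniqueness of the largest label
is the condition (PI$'$) of \cite[Remark~2.5]{BFPS}, which is extracted there
from the finished proof. Logarithms of quotients are Aitchison's coordinates
on the simplex~\cite{Ait82}, and limits selected by successive maximization
are familiar from exponential families~\cite{CM05,EG21}. No result from these
papers is used below.

Section~\ref{sec:mf} contains the proof. We fix the notation in
Subsection~\ref{subsec:basic} and prove the theorem in
Subsection~\ref{subsec:conv}. The rest is not needed for this purpose:
Subsection~\ref{subsec:sign} shows the convergence by a different argument,
Section~\ref{sec:apss} treats the scheme of~\cite{APSS}, and
Section~\ref{sec:concl} draws conclusions.

%-------------------------------------------------------------------------
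\section{Limits of the Multiplicative Filter}\label{sec:mf}
%-------------------------------------------------------------------------
\subsection{Basic Iteration}\label{subsec:basic}
%-------------------------------------------------------------------------
Products $\circ$, powers and logarithms of vectors, as well as logarithms of
matrices, are taken entrywise. The rows of a matrix $W\in\RR^{n,K}$ are
denoted by $W_i$. Let $A\in\RR_{>0}^{n,K}$ have row sums $1$, and let the
weight matrix $P=(\rho_{i,j})_{i,j=1}^n$ be symmetric and stochastic, i.e.,
its entries are nonnegative and its row sums are $1$. The filter starts with
$W^{(0)}\coloneqq A$ and computes
\begin{equation}\label{iter}
 U_i^{(r+1)}\coloneqq W_i^{(r)}\circ\prod_{j=1}^n
   \bigl(W_j^{(r)}\bigr)^{\rho_{i,j}},
 \qquad
 W_i^{(r+1)}\coloneqq U_i^{(r+1)}/\|U_i^{(r+1)}\|_1 .
\end{equation}
All iterates have positive entries.

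Write $P=Q\Lambda Q^\tT$ with an orthogonal matrix $Q=(q_{i,j})$ and
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and set
$\hat a\coloneqq Q^\tT\log A$. Since the maximum absolute row sum of $P$ is
$1$ and constant vectors are fixed by $P$, the distinct eigenvalues satisfy
\[
 1=\theta_1>\theta_2>\dots>\theta_M\ge-1 .
\]
Let $\hat s$ be the number of positive $\theta_s$. For a fixed pixel $i$,
which we suppress in the notation, put
\[
 b_l(s)\coloneqq\sum_{j:\,\lambda_j=\theta_s}q_{i,j}\,\hat a_{j,l},
 \qquad
 c_{l,k}(s)\coloneqq b_l(s)-b_k(s).
\]
The $c_{l,k}(s)$ are the coefficients of~\cite{BFPS}, and the condition given
there reads as follows.
\begin{itemize}[leftmargin=3.5em]
\item[(PI):] Whenever $l\ne k$ and $c_{l,k}(s)=0$ for all $s\le\hat s$, there
are a label $\tilde l$ and an index $\tilde s\le\hat s$ with
$c_{\tilde l,k}(\tilde s)>0$ and $c_{\tilde l,k}(s)=0$ for all $s<\tilde s$.
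\end{itemize}
We call $b_l\coloneqq(b_l(1),\dots,b_l(\hat s))$ the \emph{score} of the label
$l$. Scores are totally ordered by the lexicographic order, in which
$b_l\succ b_k$ if the first nonzero entry of $b_l-b_k$ is positive. Let $L$ be
the set of labels with the largest score.

%-------------------------------------------------------------------------
\subsection{Convergence Analysis}\label{subsec:conv}
%-------------------------------------------------------------------------
Parts i) and ii) of the following theorem are \cite[Theorem~2.4]{BFPS}. Part
iii) is a by-product of the proof.

\begin{theorem}\label{thm:main}
For every pixel $i$, the iterates \eqref{iter} have the following properties.
\begin{enumerate}[label={\normalfont\roman*)}]
\item The sequence $\{W_i^{(r)}\}_r$ converges.
\item Its limit is a unit vector if and only if {\normalfont(PI)} holds at $i$.
\item The limit vanishes outside $L$. On $L$ it is proportional to
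$\exp(z_l)$, where $z_l\coloneqq b_l(s)$ if $\theta_s=0$, and
$z_l\coloneqq0$ if $P$ is invertible.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $m\in L$. For any label $l$ consider
$x^{(r)}\coloneqq\bigl(\log(W_{j,l}^{(r)}/W_{j,m}^{(r)})\bigr)_{j=1}^n$.
Dividing the $l$-th entry in \eqref{iter} by the $m$-th one cancels the
normalization and gives $x^{(r+1)}=(I+P)x^{(r)}$. Hence
$x^{(r)}=Q(I+\Lambda)^rQ^\tT x^{(0)}$, and the $i$-th entry of this vector is
\begin{equation}\label{key}
 \log\frac{W_{i,l}^{(r)}}{W_{i,m}^{(r)}}
 =\sum_{s=1}^M c_{l,m}(s)\,(1+\theta_s)^r .
\end{equation}
The terms with $s>\hat s$ have bases in $[0,1]$, and their sum tends to
$z_l-z_m$. For $l\in L$ all other terms vanish. For $l\notin L$ we have
$b_m\succ b_l$, so the first nonzero coefficient is negative. Its base exceeds
$1$ and all later bases, so \eqref{key} tends to $-\infty$. Thus
\[
 W_i^{(r)}/W_{i,m}^{(r)}\to y,\qquad
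 y_l=\exp(z_l-z_m)\ \text{ for } l\in L,\qquad
 y_l=0\ \text{ for } l\notin L .
\]
Normalizing, we obtain $W_i^{(r)}\to y/\|y\|_1$, which proves i) and iii).

The limit is a unit vector if and only if $|L|=1$, that is, if and only if no
score shared by two labels is the largest one. This is (PI), whose hypothesis
reads $b_l=b_k$ and whose conclusion reads $b_{\tilde l}\succ b_k$.
\end{proof}

The collapse to a single label found in \cite[Corollary~2.6]{BFPS} is the case
in which the first entry of the score decides. The eigenvalue $-1$, which is
excluded there, does no harm.

\begin{corollary}\label{cor:trivial}
Let $1$ be a simple eigenvalue of $P$, and let $k$ be the only maximizer of
$l\mapsto\prod_{j=1}^nA_{j,l}$. Then $W_i^{(r)}$ tends to the $k$-th unit
vector for every $i$.
\end{corollary}

\begin{proof}
The eigenvectors for $\theta_1=1$ are constant, so
$b_l(1)=\frac1n\sum_{j=1}^n\log A_{j,l}$. Hence $L=\{k\}$ at every pixel.
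\end{proof}

Two pixels are enough to see how the sign of an eigenvalue affects the limit.

\begin{example}\label{ex:two}
For $\theta\in[-1,1)$ let
\[
 P\coloneqq\frac12\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix},
 \qquad
 A\coloneqq\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Then $W_{1,1}^{(r)}/W_{1,2}^{(r)}=2^{(1+\theta)^r}$. For $\theta>0$ the second
entry of the score decides, and $W_1^{(r)}\to(1,0)$. For $\theta\le0$ the two
scores agree. The limit is $(\frac23,\frac13)$ if $\theta=0$ and
$(\frac12,\frac12)$ if $\theta<0$.
\end{example}

%-------------------------------------------------------------------------
\subsection{Convergence without Eigenvectors}\label{subsec:sign}
%-------------------------------------------------------------------------
Part i) of Theorem~\ref{thm:main} does not mention eigenvectors, and it can be
proved without them and without any asymptotic expansion. The argument is a
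discrete version of the classical use of Rolle's theorem for exponential sums,
see \cite[Part~V]{PS76}.

\begin{proposition}\label{prop:sign}
Let $P\in\RR^{n,n}$ be any matrix whose eigenvalues are real and not smaller
than $-1$. Then all quotients $W_{i,l}^{(r)}/W_{i,m}^{(r)}$ of the iterates
\eqref{iter} are eventually monotone in $r$, and $\{W_i^{(r)}\}_r$ converges.
\end{proposition}

\begin{proof}
Call a real sequence $u$ \emph{signed} if it is eventually nonnegative or
eventually nonpositive. For $\mu\ge0$ let $(T_\mu u)_r\coloneqq u_{r+1}-\mu u_r$.
If $T_\mu u$ is signed, then so is $u$. Indeed, after a change of sign we have
$u_{r+1}\ge\mu u_r$ for $r\ge r_0$. From $r_0$ on, $u$ either stays negative
or takes a nonnegative value and then stays nonnegative.

For arbitrary labels $l,m$ define $x^{(r)}$ as before. The increments
$d^{(r)}\coloneqq x^{(r+1)}-x^{(r)}$ satisfy $d^{(r+1)}=(I+P)d^{(r)}$. Let
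$\mu_1,\dots,\mu_n\ge0$ be the eigenvalues of $I+P$ with algebraic
multiplicity. By the Cayley--Hamilton theorem, $T_{\mu_1}\cdots T_{\mu_n}$
maps $\{d_i^{(r)}\}_r$ to the zero sequence. Therefore $\{d_i^{(r)}\}_r$ is
signed, which is the claimed monotonicity.

Now choose $m$ such that $W_{i,m}^{(r)}$ is a largest entry of $W_i^{(r)}$ for
infinitely many $r$. The entries of $W_i^{(r)}/W_{i,m}^{(r)}$ are positive,
eventually monotone and infinitely often at most $1$. Hence they have finite
limits, the $m$-th limit is $1$, and normalizing gives the assertion.
\end{proof}

\begin{remark}
The nonlocal weights in the experiments of~\cite{BFPS} have the form
$P=D^{-1}S$, where $S$ is symmetric and nonnegative and the diagonal matrix
$D$ contains its row sums. In general they are not symmetric. They are covered
by Proposition~\ref{prop:sign}, since $P$ is stochastic and similar to
$D^{-1/2}SD^{-1/2}$. Stochasticity alone is not enough. If $P$ permutes three
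pixels cyclically and $x^{(0)}\ne0$ has sum zero, then $x^{(r+1)}=-P^2x^{(r)}$.
Hence $x^{(r+3)}=-x^{(r)}$, and for $K=2$ the iterates have period $6$.
\end{remark}

%-------------------------------------------------------------------------
\section{Application to the Numerical Scheme in~\texorpdfstring{\cite{APSS}}{[2]}}
\label{sec:apss}
%-------------------------------------------------------------------------
Let $P$ again be symmetric and stochastic. In the form derived in
\cite[Section~3]{BFPS}, the scheme of~\cite{APSS} differs from \eqref{iter}
only in its first step, which becomes
\begin{equation}\label{iter2}
 U_i^{(r+1)}\coloneqq A_i\circ W_i^{(r)}\circ\prod_{j=1}^n
   \bigl(W_j^{(r)}\bigr)^{\rho_{i,j}} .
\end{equation}
Our proof carries over once the eigenvalue $0$ is included in the score.

\begin{corollary}\label{cor:apss}
Let $s'$ be the number of nonnegative $\theta_s$, and let $L'$ be the set of
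labels for which $(b_l(1),\dots,b_l(s'))$ is lexicographically largest. Then
the iterates $W_i^{(r)}$ obtained with \eqref{iter2} converge, and their limit
has support $L'$.
\end{corollary}

\begin{proof}
Choose $m\in L'$. Now $x^{(r+1)}=x^{(0)}+(I+P)x^{(r)}$, so \eqref{key} holds
with $(1+\theta_s)^r$ replaced by
$\sigma_s(r)\coloneqq\sum_{t=0}^r(1+\theta_s)^t$. This sequence converges for
$\theta_s<0$, equals $r+1$ for $\theta_s=0$, and grows like $(1+\theta_s)^r$
for $\theta_s>0$. Thus each $\sigma_s$ with $s\le s'$ tends to infinity and
dominates all later ones. Consequently $x_i^{(r)}$ has a finite limit for
$l\in L'$ and tends to $-\infty$ otherwise, and we normalize as before.
\end{proof}

For invertible $P$ we have $L'=L$. This recovers \cite[Corollary~3.1]{BFPS},
because the coefficients $c_{l,k}(s)/\theta_s$ used there have the same signs
as $c_{l,k}(s)$ for $s\le\hat s$. The proof given there uses $P^{-1}$, and for
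singular $P$ and general $A$ the criterion does change. In
Example~\ref{ex:two} with $\theta=0$, the step \eqref{iter2} gives
$W_{1,1}^{(r)}/W_{1,2}^{(r)}=2^{r+1}$. The limit is a unit vector although
(PI) fails.

%-------------------------------------------------------------------------
\section{Conclusions}\label{sec:concl}
%-------------------------------------------------------------------------
The convergence theorem for the multiplicative filter follows from the single
identity \eqref{key}, provided that the denominator belongs to a label with
the largest score. The same choice yields the limit in all cases, including
those in which (PI) fails. The convergence itself only requires that $I+P$ has
real nonnegative eigenvalues.

Like the theorem in~\cite{BFPS}, our results concern the untruncated
iteration. If the entries are kept above some $\varepsilon>0$, as is done in
practice, the recursion for $x^{(r)}$ is no longer linear. The question raised
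in~\cite{BFPS} about the convergence of that algorithm is not answered here.

\end{document}
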